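# The Critical Dimension for Gaussian Location Mixtures with One Unknown Scale per Data Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some robust clustering models give each observation its own unknown scale, and a large dimension is expected to make these $n$ nuisance parameters harmless. We determine when this is true for $K\ge2$ Gaussian clusters in $\mathbb R^m$ with a known common scatter matrix and proportions bounded below. The centers are arbitrary, and so are the scales, provided they do not depend on the labels. The loss is the sum over the sample of squared Hellinger distances. For $m\ge K$, the minimax risk is bounded when the scales are known. When they are unknown, we prove that its exact order is $1$ if $m\ge 4K-1$, $\log n$ if $m=4K-2$, and $n^{1/2-m/(8K-4)}$ if $K\le m<4K-2$. If the proportions are known to be equal, the critical dimension is $2K$. Constants depend on $m$, $K$ and the bound on the proportions. If the common scatter matrix is also unknown, the risk is at least of order $n^{1/4}$ in every dimension $m\ge2$. The results are statistical, and no efficient algorithm is claimed.

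## 1 Introduction

Model-based clustering fits a mixture distribution to the data and reads the clusters from its components. Real data sets often combine observations of very different precision. To handle this, Roizman, Jonckheere and Pascal (2019) attach an unknown scale to every data point and derive their flexible EM algorithm (F-EM) from the resulting model. They argue that little efficiency is lost and that the dimension helps, because each scale is estimated with a relative error of order $m^{-1/2}$ (their Proposition 6).

This leaves the cost of such a model undetermined, for three reasons:

- For fixed $m$, no individual scale can be estimated consistently. The scales are incidental parameters in the sense of Neyman and Scott (1948).
- A few precise observations may carry most of the information, and many imprecise ones may hide them.
- The same clusters are separated for some observations and overlapping for others, so no separation condition holds uniformly in the scales.

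Two lines of research address parts of the problem. The first concerns a single Gaussian cluster with unknown individual variances. Chierichetti et al. (2014) nearly match the known-variance error in dimension at least of order $\log n$. Compton and Valiant (2024) do so in dimension two, up to logarithmic factors and the omission of the best observation. In dimension one the loss is polynomial in $n$; see also Liang and Yuan (2020) and Han, Shetty and Shkrob (2026).

The second line concerns $K$ clusters with one common variance. Heinrich and Kahn (2018) and Wu and Yang (2020) obtain the rate $n^{-1/(4K-2)}$ for the mixing distribution when the variance is known. Doss et al. (2023) treat the multivariate case with bounded centers and prove the parametric rate in Hellinger distance. We know of no earlier sharp rate for $K\ge2$ that is uniform over unknown individual scales.

In this paper, for a common scatter matrix and proportions bounded below, we establish the following.

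1. For known scatter and $m\ge K$, we find the order of the minimax risk, with no logarithmic gap (Theorem 1). With unknown proportions, **the scales cost only a constant factor exactly when $m\ge4K-1$**.
2. The same estimator has error bounds for the centers that adapt to the scales and to the separation (Corollary 1).
3. For unknown scatter, the risk grows polynomially in every fixed dimension $m\ge2$ (Theorem 2).

The threshold has a simple heuristic explanation. With $n$ observations of unit scale, nearby centers remain undetermined inside a ball of radius $n^{-1/(4K-2)}$. This ball contains about $n^{1-m/(4K-2)}$ data points. A group of precise observations can hide in the fluctuation of that count, which is its square root.

The main work is to show that nothing worse can happen. For each pair of candidate mixtures we build one bounded test function that does not involve the scales. At every scale, its mean is at least of the order of the squared Hellinger distance, and its sign points to the true candidate.

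Several ingredients are borrowed. Removing an unknown noise law by symmetry goes back to Hunter, Wang and Hettmansperger (2007) and, in Fourier form, to Butucea and Vandekerkhove (2014). Our moment comparison extends that of Doss et al. (2023) to unbounded centers, and groups atoms by scale as Heinrich and Kahn (2018) do. We pass from tests to an estimator as in the $\rho$-estimation of Baraud, Birgé and Sart (2017), and use envelopes as in Kim and Pollard (1990). Two-scale priors appear in the lower bounds of Liang and Yuan (2020).

Section 2 gives the model, the construction and the results. Section 3 concludes, and the Appendix contains the proofs.

## 2 Model and Theoretical Results

Fix $K\ge2$ and $0<\pi_*\le1/K$. Let $\mathcal G$ be the set of measures $G=\sum_{k=1}^K\pi_k\delta_{\mu_k}$ with $\pi_k\ge\pi_*$ and $\sum_k\pi_k=1$. The centers $\mu_k\in\mathbb R^m$ are unrestricted and may coincide. We observe

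$$x_i=\mu_{Z_i}+\sqrt{\tau_i}\,\Sigma^{1/2}q_i,\qquad i=1,\dots,n,\tag{1}$$

where $P(Z_i=k)=\pi_k$, $q_i\sim\mathcal N(0,I)$, and all these variables are independent. The $\tau_i>0$ are deterministic and unknown. This is the Gaussian case of the F-EM model, with scales and scatter that do not depend on the cluster. Until Section 2.4, $\Sigma$ is known and we take $\Sigma=I$. We write $\sigma_i=\sqrt{\tau_i}$.

Let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. For $G,G'\in\mathcal G$, define

$$H_\sigma(G,G')=h^2\big(G*\mathcal N(0,\sigma^2I),\,G'*\mathcal N(0,\sigma^2I)\big),\qquad L(G,G')=\int H_\sigma(G,G')\,\Lambda(d\sigma),$$

where $\Lambda=\sum_i\delta_{\sigma_i}$. The loss $L$ measures how well $G$ and $G'$ could be distinguished by someone who knew every scale. For equal scales, a bounded loss is the parametric rate. The minimax risk is

$$R_n=\inf_{\widehat G}\ \sup_{G\in\mathcal G}\ \sup_{\sigma_1,\dots,\sigma_n>0}E\,L(G,\widehat G),$$

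where $\widehat G\in\mathcal G$ is a function of $x_1,\dots,x_n$ only. We set

$$J=\begin{cases}2K-1&\text{if }\pi_*<1/K,\\ K&\text{if }\pi_*=1/K,\end{cases}\qquad r_n=\begin{cases}1&\text{if }m>2J,\\ \log(en)&\text{if }m=2J,\\ n^{1/2-m/(4J)}&\text{if }m<2J.\end{cases}$$

Unless stated otherwise, the constants $c,C>0$ and those in $\lesssim$ and $\asymp$ depend only on $m,K,\pi_*$.

**Remark 1.** We prove the upper bound also for random $\sigma_i$ that are independent of each other and of the $Z_j,q_j$. Then $\Lambda$ denotes the sum of their laws. Each observation may thus have its own unknown compound-Gaussian distribution, such as a $t$-distribution, with no moment condition. By convexity, $L$ bounds the sum of the squared Hellinger distances between the corresponding laws of the observations.

### 2.1 Comparing Two Mixtures at a Given Scale

For a real finite measure $\nu$, put $F_\nu(\xi)=\int e^{\mathrm i\xi^Ty}\nu(dy)$. With $du$ the uniform probability on the unit sphere, let

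$$\langle\nu,\nu'\rangle_\rho=\int F_\nu(\rho u)\overline{F_{\nu'}(\rho u)}\,du .$$

This number is real, by the symmetry $u\mapsto-u$. For $G,G'\in\mathcal G$, consider the Gram determinant and its integral,

$$\mathrm{Gr}(\rho)=\langle G,G\rangle_\rho\langle G',G'\rangle_\rho-\langle G,G'\rangle_\rho^2\ge0,\qquad \Gamma_s=\int_{|\xi|\le1}\mathrm{Gr}(|\xi|/s)\,d\xi .$$

Spherical noise multiplies $F_G$ by a constant on each sphere. Hence $\mathrm{Gr}$ measures the part of the difference between $G$ and $G'$ that a change of noise cannot imitate.

We also use the kernel

$$W_s(x)=(1+|x|^2/s^2)^{-m}=\int e^{\mathrm i\xi^Tx/s}\,\kappa(d\xi).$$

Here $\kappa$ is the mixture of the laws $\mathcal N(0,2tI)$ over $t\sim\mathrm{Gamma}(m,1)$. It is spherical, has all moments, and has a density bounded below on the unit ball. With $\Delta=G'-G$, set

$$D_s=D_s(G,G')=\iint W_s(y-y')\,\Delta(dy)\Delta(dy')=\int|F_\Delta(\xi/s)|^2\kappa(d\xi).$$

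Then $0\le D_s\le2$, and $D_s$ is a continuous rational function of $s>0$ that vanishes at infinity.

**Proposition 1.** *Let $m\ge K$. For all $G,G'\in\mathcal G$ and $0<s\le t$,*

$$\Gamma_s\asymp D_s\asymp H_s,\qquad D_t\lesssim D_s\lesssim(t/s)^{2J}D_t.\tag{2}$$

*Moreover, there is a constant $v_0\in(0,1]$ such that, if $D_s\le v_0$, every atom of $G'$ is within $s/4$ of an atom of $G$.*

*Proof.* See Appendix A.1.

### 2.2 A Test Function That Does Not Depend on the Scales

Let $A_s(x,y)$ be the average of $W_s(x-Oy)$ over a uniform orthogonal matrix $O$, and put

$$T_s(x;\nu_1,\nu_2,\nu_3)=\iiint A_s(x-y_1,\,y_2-y_3)\,\nu_1(dy_1)\nu_2(dy_2)\nu_3(dy_3).$$

With $\bar G=(G+G')/2$, define

$$\phi_s=T_s(\cdot\,;\Delta,\bar G,\bar G)-T_s(\cdot\,;\bar G,\bar G,\Delta),\qquad \Phi_s=T_s(\cdot\,;G,G,G).$$

The function $\Phi_s$ does not involve $G'$ and increases with $s$. It satisfies $0\le\Phi_s\le1$ and $\int\Phi_s\asymp s^m$.

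**Proposition 2.** *Let $m\ge K$. If $x\sim G*\mathcal N(0,\sigma^2I)$, then*

$$E\phi_s(x)=-\frac12\int e^{-\sigma^2|\xi|^2/(2s^2)}\,\mathrm{Gr}(|\xi|/s)\,\kappa(d\xi)\ \le\ -cD_s\mathbf 1\{s\ge\sigma\}.\tag{3}$$

*Moreover, $|\phi_s|\lesssim\sqrt{D_s}$. If $D_s\le v_0$, then $|\phi_s|\lesssim\sqrt{D_s}\,\Phi_s$.*

*Proof.* See Appendix A.2.

We now add these functions over $s$, giving weight only to the scales at which $D_s$ grows. Let $\mathcal I$ be the set of $v\in(0,v_0]$ such that $D_s\ge v$ for some $s>0$. For $v\in\mathcal I$, put $s(v)=\max\{s:D_s\ge v\}$, so that $D_{s(v)}=v$. Define

$$\psi_{G,G'}(x)=\int_{\mathcal I}\phi_{s(v)}(x)\,(1+\eta v^{-a})\,\frac{dv}{v}.\tag{4}$$

The numbers $a$ and $\eta$ depend on $\theta=m/(2J)$.

- If $\theta\ge1$, take $\eta=0$ and $a=0$.
- If $\theta<1$, fix a rational $a$ with $(1-\theta)/2<a<\min(1/2,1-\theta)$, and take $\eta=r_nn^{-a}\le1$.

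Note that $\psi_{G',G}=-\psi_{G,G'}$. For the true $G$, write

$$\lambda(t)=t+\eta t^{1-a},\qquad \ell(G')=\int\lambda\big(D_\sigma(G,G')\big)\,\Lambda(d\sigma).$$

By (2), $L(G,G')\lesssim\ell(G')$.

**Proposition 3.** *Let $m\ge K$. Then $|\psi_{G,G'}|\lesssim1$. For all $G'\in\mathcal G$ and $u\ge1$,*

$$\sum_iE\,\psi_{G,G'}(x_i)\le-c_0\,\ell(G'),\qquad \sum_iE\sup_{G':\,\ell(G')\le ur_n}\psi_{G,G'}(x_i)^2\lesssim u\,r_n^2,\tag{5}$$

*where $c_0>0$ is a constant.*

*Proof.* See Appendix A.3.

### 2.3 The Estimator and the Critical Dimension

The evidence against a candidate $G_1$ is

$$\Upsilon(G_1)=\sup_{G_2\in\mathcal G}\ \sum_{i=1}^n\psi_{G_1,G_2}(x_i).$$

Let $\widehat G\in\mathcal G$ be a measurable choice with $\Upsilon(\widehat G)\le\inf_{\mathcal G}\Upsilon+1$. It depends only on the data and on $m,K,\pi_*$.

**Theorem 1.** *Consider model (1) with $K\ge2$, $G\in\mathcal G$ and known $\Sigma$.*

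*(a) If $m\ge K$, then for all $n$, all $G$, all scales and all $u>0$,*
$$P\big(L(G,\widehat G)>u\,r_n\big)\le Ce^{-cu}.$$

*(b) For every $m\ge1$ and all large $n$, $R_n\ge c\,r_n$.*

*(c) If $m\ge K$ and the scales are known, some estimator satisfies the bound in (a) with $r_n$ replaced by $1$.*

*In particular, $R_n\asymp r_n$ as $n\to\infty$ when $m\ge K$. For every $m\ge1$, $R_n$ is bounded if and only if $m>2J$.*

*Proof.* See Appendices A.4 and A.5.

For two clusters with unknown proportions, the orders are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| $R_n$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/12}$ | $\log n$ | $1$ |

**Corollary 1.** *In the setting of Theorem 1(a), let the scales be deterministic. Let $d$ be the Hausdorff distance between the true and the estimated sets of centers, and let $d_0=\min_{k\ne l}|\mu_k-\mu_l|$. With probability at least $1-Ce^{-cu}$,*

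$$\sum_{i=1}^n\min(1,d/\sigma_i)^{2J}+\sum_{i:\,\sigma_i<d_0}\min(1,d/\sigma_i)^2\le u\,r_n.$$

*Proof.* See Appendix A.6.

**Remark 2.** Suppose $m>2J$ and that some unknown $N>u$ observations have $\sigma_i\le1$. On the event above, $d\le(u/N)^{1/(2J)}$. If the centers are more than $1$ apart, then $d\le(u/N)^{1/2}$. Neither bound depends on the number or the scales of the remaining observations.

### 2.4 Unknown Scatter Matrix

The assumption that $\Sigma$ is known cannot be removed from Theorem 1.

**Theorem 2.** *Let $K\ge2$ and $m\ge2$. In model (1), suppose that $G\in\mathcal G$, the scales and $\Sigma$ are unknown, with $\operatorname{tr}\Sigma=m$. For all large $n$, the minimax risk under the loss*

$$\sum_ih^2\big(G*\mathcal N(0,\tau_i\Sigma),\ \widehat G*\mathcal N(0,\tau_i\widehat\Sigma)\big)$$

*is at least $c\,n^{1/4}$.*

*Proof.* See Appendix A.7.

**Remark 3.** The two matrices in the proof have the same eigenvalues, so the bound also holds under a determinant normalization. With known scales, the densities form a VC-subgraph class, and the bounds of Baraud, Birgé and Sart (2017) for such classes give risk $O(\log n)$. The polynomial growth is therefore due to the unknown scales.

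## 3 Concluding Remarks

With a known common scatter and proportions bounded below, one unknown scale per point costs only a constant factor above a critical dimension. That dimension is linear in $K$ and does not depend on $n$, so consistent estimation of the individual scales is not needed. Below it, or with unknown scatter, every method has polynomial worst-case risk.

Our upper bounds concern the estimator of Section 2.3, and give no guarantee for F-EM itself. Proposition 1 uses compactness, so its constants are not explicit. We leave open efficient computation, the exact rate for $m<K$, and the exact rate for unknown scatter.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\|f\|_E$ be the largest modulus on the set $E$ of the derivatives of $f$ of order at most $J+m+1$. A *part* of $G$ is a sub-sum, possibly empty, of $\sum_k\pi_k\delta_{\mu_k}$.

**Lemma 1.** *Let $\nu$ be the difference of parts of two elements of $\mathcal G$, both parts supported in $\{|y|\le R\}$. Put $[\nu]^2=\sum_{|\alpha|\le J}(\int y^\alpha d\nu)^2$. For $\xi\in\mathbb R^m$ and smooth $f$,*

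$$|F_\nu(\xi)|\le C_R(1+|\xi|)^J[\nu],\qquad\Big|\int f\,d\nu\Big|\le C_R[\nu]\,\|f\|_{\{|y|\le R+1\}}.$$

*Proof.* Write $\xi=\rho u$ with $|u|=1$, project the atoms on $u$, and let $g(t)=e^{\mathrm i\rho t}$. The divided differences of $g$ of order $j$ have modulus at most $\rho^j$.

If $J=2K-1$, interpolate $g$ at the projected atoms, of which there are at most $2K$. Newton's formula gives a polynomial of degree at most $J$ with coefficients bounded by $C_R(1+\rho)^J$. Integrating it against $\nu$ proves the first bound.

Suppose instead that all proportions equal $1/K$. If the two parts have different numbers of terms, then $[\nu]\ge1/K$ and the bound is trivial. Otherwise both have $l\le K$ terms. Let $P_1,P_2$ be the monic polynomials whose roots are their projected atoms, with multiplicity. By Newton's identities, the coefficients of $P_1-P_2$ are bounded by $C_R[\nu]$. Interpolation at the roots $t_1,\dots,t_l$ of $P_1$ gives

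$$g(t)=P_0(t)+P_1(t)\,g[t_1,\dots,t_l,t],\qquad\deg P_0<l.$$

The term $P_0$ is handled as before. The remainder vanishes at the roots of $P_1$. At a root $t$ of $P_2$, its modulus is at most $|P_1(t)-P_2(t)|\rho^l\le C_R[\nu]\rho^l$. The first bound follows.

For the second bound, multiply $f$ by a fixed cutoff and use Fourier inversion. The transform of the product decays like $(1+|\xi|)^{-J-m-1}$. ∎

**Local moments.** At scale $s$, join two atoms of $G$ when their distance is at most $s$, and call the connected components *blocks*. In each block $V$ choose an atom $c_V$, depending only on $V$. Attach each atom of $G'$ to a nearest atom of $G$, independently of $s$. Let $d^+$ be the largest distance in these attachments.

Let $\nu_V$ be the part of $G'$ attached to $V$ minus the part of $G$ on $V$, translated by $-c_V$. Define

$$M_j=\sum_V\sum_{|\alpha|=j}\Big(\int y^\alpha d\nu_V\Big)^2,\qquad Q_s=\max\Big\{\mathbf 1\{s<4d^+\},\ \max_{0\le j\le J}\min(1,M_js^{-2j})\Big\}.\tag{6}$$

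Also put $S_s=\sup_{|\xi|\le1/s}|F_\Delta(\xi)|^2$. We prove that

$$Q_s\asymp\Gamma_s\asymp D_s\asymp H_s\asymp S_s.\tag{7}$$

By rescaling, we may take $s=1$.

**Step 1: upper bounds by $Q_1$.** If $d^+\le1/4$, each $\nu_V$ is supported in the ball of radius $K$, and $\sum_V[\nu_V]^2\asymp Q_1$. Let $E_G$ be the $(K+1)$-neighborhood of the support of $G$. Lemma 1 gives

$$|F_\Delta(\xi)|\lesssim(1+|\xi|)^J\sqrt{Q_1},\qquad\Big|\int f\,d\Delta\Big|\lesssim\sqrt{Q_1}\,\|f\|_{E_G}.\tag{8}$$

If $d^+>1/4$, then $Q_1=1$ and the first inequality is trivial. Thus $D_1\lesssim Q_1$ and $S_1\lesssim Q_1$ in all cases.

Let $p,p'$ be the two mixture densities at scale $1$, and let $z(x)$ be the distance from $x$ to the support of $G$. If $d^+\le1/4$, then (8) gives $|p-p'|\lesssim\sqrt{Q_1}\,e^{-z^2/3}$, while $p\gtrsim e^{-z^2/2}$. Hence $H_1\le\int(p-p')^2/p\lesssim Q_1$. If $d^+>1/4$, then $H_1\le2=2Q_1$.

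**Step 2: lower bounds by $\Gamma_1$.** The pair $(G,\Delta)$ has the same Gram determinant as $(G,G')$, so $\mathrm{Gr}(\rho)\le\langle\Delta,\Delta\rangle_\rho$. Therefore $\Gamma_1\lesssim\min(D_1,S_1)$. Also $S_1\lesssim H_1$, because

$$|F_\Delta(\xi)|e^{-|\xi|^2/2}\le\int|p-p'|\le2\sqrt{H_1}.$$

**Step 3: $Q_1\lesssim\Gamma_1$.** Suppose that along a sequence of pairs $(G,G')$ we have $Q_1>0$ and $\Gamma_1/Q_1\to0$. In this step, constants may depend on the sequence.

Pass to a subsequence along which the distance between any two of the $2K$ atoms is bounded or tends to infinity. This splits the atoms into groups $B$ of bounded diameter that move apart. Choose an atom $z_B$ in each group. Let $G_B$ and $\Delta_B$ be the restrictions of $G$ and $\Delta$ to that group, translated by $-z_B$. The numbers $\varepsilon=(\sum_B[\Delta_B]^2)^{1/2}$ are bounded, and Lemma 1 gives

$$\Big|\int f\,d\Delta\Big|\le C\varepsilon\|f\|_{\mathbb R^m}.$$

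This implies $Q_1\le C\varepsilon^2$, as follows.

- If $d^+>1/4$, take for $f$ a bump of radius $1/4$ at an atom of $G'$ that realizes $d^+$. This gives $\pi_*\le C\varepsilon$.
- If $d^+\le1/4$, atoms belonging or attached to different blocks are more than $1/2$ apart. Take for $f$ the monomial $(y-c_V)^\alpha$ times a cutoff that isolates $V$. This bounds each moment in (6) by $C\varepsilon$.

Thus $\varepsilon>0$ and $\Gamma_1/\varepsilon^2\to0$.

By Lemma 1, the entire functions $F_{\Delta_B}/\varepsilon$ are locally bounded on $\mathbb C^m$. So are the $F_{G_B}$. By Montel's theorem we may assume that

$$F_{\Delta_B}/\varepsilon\to f_B,\qquad F_{G_B}\to g_B$$

locally uniformly. The definition of $\varepsilon$ normalizes the derivatives at $0$, so the $f_B$ are not all zero. Moreover, $\sum_Bf_B(0)=0$ and $\sum_Bg_B(0)=1$.

Since $m\ge2$, the Fourier transform of a smooth density on a sphere vanishes at infinity. For fixed $\rho>0$, the terms of the inner products that involve two different groups therefore tend to zero. It follows that $\mathrm{Gr}(\rho)/\varepsilon^2$ converges to the Gram determinant of the vector-valued functions $(f_B)_B$ and $(g_B)_B$ on the sphere $|\xi|=\rho$. By Fatou's lemma, this determinant vanishes for almost every $\rho\in(0,1)$.

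For almost every small $\rho$ there is thus a real number $b(\rho)$ such that

$$f_B=b(\rho)\,g_B\quad\text{on }|\xi|=\rho,\ \text{for every }B.$$

Summing over $B$ shows that $b(\rho)\to0$ as $\rho\to0$. Fix such a $\rho$, small enough that $\varepsilon|b(\rho)|<1$ along the sequence. Uniformly on the sphere,

$$F_{G'}=(1+\varepsilon b(\rho))F_G+\varepsilon\,o(1).\tag{9}$$

We now use $m\ge K$. Some direction is orthogonal to all differences of atoms of $G$, so $\max_{|\xi|=\rho}|F_G(\xi)|=1$. The same holds for $G'$. Taking the maximum modulus in (9) gives $1=1+\varepsilon b(\rho)+\varepsilon\,o(1)$, and hence $b(\rho)=0$. All the $f_B$ then vanish near the origin of $\mathbb R^m$, and so identically. This contradiction proves (7).

**Step 4: conclusion.** The function $S_s$ is nonincreasing in $s$. For $s\le1$, the first inequality in (8) gives $S_s\lesssim s^{-2J}Q_1$. With (7) and rescaling, this proves (2). Finally, choose $v_0$ so that $D_s\le v_0$ implies $Q_s<1$. Then $d^+\le s/4$. ∎

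### A.2 Proof of Proposition 2

Insert the Fourier representation of $W_s$ into $T_s$. The average over $O$ and the integrals in $y_2,y_3$ produce $\langle\nu_2,\nu_3\rangle_\rho$, where $\rho=|\xi|/s$. Since $\kappa$ is spherical,

$$E\,T_s(x;\nu_1,\nu_2,\nu_3)=\int e^{-\sigma^2\rho^2/2}\langle G,\nu_1\rangle_\rho\langle\nu_2,\nu_3\rangle_\rho\,\kappa(d\xi).$$

Substituting $G=\bar G-\Delta/2$, and omitting the subscript $\rho$, we get

$$\langle G,\Delta\rangle\langle\bar G,\bar G\rangle-\langle G,\bar G\rangle\langle\bar G,\Delta\rangle=-\tfrac12\big(\langle\Delta,\Delta\rangle\langle\bar G,\bar G\rangle-\langle\bar G,\Delta\rangle^2\big)=-\tfrac12\mathrm{Gr}(\rho).$$

This proves the identity in (3). For the inequality when $s\ge\sigma$, restrict the integral to $|\xi|\le1$ and use $\Gamma_s\asymp D_s$.

For the pointwise bounds take $s=1$, and suppose first that $D_1\le v_0$. Then $d^+\le1/4$. For $|y|\le R$,

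$$|\partial^\alpha W_1(x+y)|\le C_{\alpha,R}W_1(x).$$

Let each $y_j$ be within $K+1$ of an atom $\mu_{k_j}$ of $G$. Then the derivatives of $A_1(x-y_1,y_2-y_3)$ in the $y_j$, up to order $J+m+1$, are bounded by

$$CA_1(x-\mu_{k_1},\mu_{k_2}-\mu_{k_3})\le C\pi_*^{-3}\Phi_1(x).$$

In each term of $\phi_1$, apply (8) to the variable integrated against $\Delta$. This gives $|\phi_1|\lesssim\sqrt{D_1}\,\Phi_1\le\sqrt{D_1}$. If $D_1>v_0$, then $|\phi_1|\le4\lesssim\sqrt{D_1}$. ∎

### A.3 Proof of Proposition 3

Put $\omega(t)=t^{1/2}+\eta t^{1/2-a}$. Since $a<1/2$,

$$\int_0^t\sqrt v\,(1+\eta v^{-a})\frac{dv}v\lesssim\omega(t).\tag{10}$$

By Proposition 2, the integral (4) converges absolutely and $|\psi_{G,G'}|\lesssim1$.

**The mean.** Let $x\sim G*\mathcal N(0,\sigma^2I)$. Every $v$ with $0<v\le\min(D_\sigma,v_0)$ belongs to $\mathcal I$ and has $s(v)\ge\sigma$. By (3), all other $v$ contribute a nonpositive mean. Since $D_\sigma\le2$,

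$$E\psi_{G,G'}(x)\le-c\int_0^{\min(D_\sigma,v_0)}(1+\eta v^{-a})\,dv\le-c_0\lambda(D_\sigma).$$

Integration against $\Lambda$ gives the first part of (5).

**Exchanging supremum and integral.** Let $\mathcal B=\{G':\ell(G')\le U\}$ and $\bar D_\sigma=\sup_{G'\in\mathcal B}D_\sigma(G,G')$. We claim that

$$\int\lambda(\bar D_\sigma)\,\Lambda(d\sigma)\lesssim U.\tag{11}$$

The blocks depend only on $G$ and $\sigma$, and they change at most $K-1$ times as $\sigma$ grows. So $(0,\infty)$ splits into at most $K$ intervals on which the $M_j$ do not depend on $\sigma$. On each interval, (6) and (7) give

$$\bar D_\sigma\lesssim\mathbf 1\{\sigma<4\sup_{\mathcal B}d^+\}+\sum_{j=0}^J\min\big(1,\sigma^{-2j}\sup_{\mathcal B}M_j\big).$$

Consider one of these $J+2$ terms, and choose a sequence in $\mathcal B$ along which the relevant number increases to its supremum. The term is then an increasing limit of functions of $\sigma$, each bounded by $Q_\sigma$ for a single $G'\in\mathcal B$. By monotone convergence, $\lambda$ of the term has integral $\lesssim U$ on the interval. As $\lambda$ is increasing and subadditive, (11) follows.

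**The envelope.** Let $\Psi=\sup_{\mathcal B}|\psi_{G,G'}|$. Fix $\sigma$, and put $t=\bar D_\sigma$ and $t_l=\min(1,2^{2Jl}t)$. For $G'\in\mathcal B$ and $v\in\mathcal I$, (2) shows the following.

- If $s(v)>\sigma$, then $v\lesssim t_0$.
- If $2^{-l-1}\sigma<s(v)\le2^{-l}\sigma$ with $l\ge0$, then $v\lesssim t_l$.

Proposition 2 and (10) therefore give

$$\Psi\lesssim\omega(t_0)+\sum_{l\ge0}\omega(t_l)\,\Phi_{2^{-l}\sigma}.$$

The density of $x\sim G*\mathcal N(0,\sigma^2I)$ is at most $\sigma^{-m}$. Hence

$$E\big[\Phi_{2^{-l}\sigma}(x)\Phi_{2^{-l'}\sigma}(x)\big]\lesssim2^{-m\max(l,l')}=2^{-ml/2}\,2^{-ml'/2}\,2^{-m|l-l'|/2}.$$

The last factor has bounded row sums, so

$$E\Psi(x)^2\lesssim\sum_{l\ge0}2^{-ml}\big(t_l+\eta^2t_l^{1-2a}\big).\tag{12}$$

Take $U=ur_n$ and integrate (12) against $\Lambda$, whose total mass is $n$.

*Case $m>2J$.* The sum is $\lesssim t$. By (11), its integral is $\lesssim u$.

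*Case $m=2J$.* The sum equals $\sum_l\min(2^{-ml},t)\lesssim t\log(en)+1/n$. Its integral is $\lesssim ur_n^2$.

*Case $m<2J$.* Since $1-2a<\theta<1$, the sum is $\lesssim t^\theta+\eta^2t^{1-2a}$. By (11) and $\eta=r_nn^{-a}$,

$$\int(n\bar D_\sigma)^{1-a}\,\Lambda(d\sigma)\lesssim un.$$

For $0<\beta\le1-a$ and $y\ge0$ we have $y^\beta\le1+y^{1-a}$. Thus $\int\bar D_\sigma^\beta\,d\Lambda\lesssim un^{1-\beta}$. This applies to $\beta=\theta$ and to $\beta=1-2a$, so the integral of (12) is

$$\lesssim un^{1-\theta}+u\eta^2n^{2a}=2ur_n^2.\qquad∎$$

### A.4 Proof of Theorem 1(a) and (c)

We use three published results. A function is *constructible* if it is a finite sum of products of globally subanalytic functions and logarithms of positive ones. Semialgebraic functions are constructible.

1. If $f(y,z)$ is constructible and integrable in $z$ for every $y$, then $\int f(y,z)\,dz$ is constructible (Cluckers and Miller, 2011).
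2. Constructible functions are definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller, 1994). A family of sets definable in an o-minimal structure has finite VC dimension (Laskowski, 1992).
3. Let $\mathcal F$ be a VC-subgraph class with envelope $\Psi$. For fixed points $x_i$, independent uniform signs $\epsilon_i$ and $t>0$,
$$E\exp\Big(t\sup_{f\in\mathcal F}\Big|\sum_i\epsilon_if(x_i)\Big|\Big)\le2\exp\Big(Ct^2\sum_i\Psi(x_i)^2\Big),$$
where $C$ depends only on the VC dimension. This is the sub-Gaussian chaining bound combined with the VC covering bound (van der Vaart and Wellner, 1996, Section 2.2 and Theorem 2.6.7).

**Complexity of the class.** The function $A_s(x,y)$ is the average over $z$ in the unit ball of the semialgebraic function $W_s(x-|y|z/|z|)$. It is therefore constructible in $(s,x,y)$. The set $\mathcal I$ and the functions $s(v)$ and $v^{-a}$ are semialgebraic, jointly with the parameters of $G$ and $G'$.

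By the first result, $\psi_{G,G'}(x)$ is constructible in $(x,G,G',\eta)$. By the second, these functions of $x$ form a VC-subgraph class whose dimension does not depend on $n$. Definable choice gives a Borel version of $\widehat G$. The suprema below are universally measurable, being suprema of Borel functions over Borel sets.

**Concentration.** Put $X(G')=\sum_i\psi_{G,G'}(x_i)$. For $u\ge1$, let

$$\zeta_u=\sup_{\ell(G')\le ur_n}|X(G')-EX(G')|,$$

and let $\Psi$ be the envelope of the corresponding class. For $0<t\le1$, symmetrization and the third result give

$$Ee^{t\zeta_u}\le2\prod_iEe^{Ct^2\Psi(x_i)^2}\le2e^{C't^2ur_n^2}.$$

The last step uses $\Psi\lesssim1$ and (5). Taking for $t$ a small constant multiple of $1/r_n$ yields

$$P(\zeta_u>c_0ur_n/4)\le2e^{-cu}.$$

Apply this to $2^ju$ for all $j\ge0$, and use the mean bound in (5). With probability at least $1-Ce^{-cu}$,

$$X(G')\le-\tfrac12c_0\ell(G')+\tfrac14c_0ur_n\qquad\text{for all }G'\in\mathcal G.$$

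On this event $\Upsilon(G)\le c_0ur_n/4$. By antisymmetry,

$$\tfrac12c_0\ell(\widehat G)-\tfrac14c_0ur_n\le-X(\widehat G)\le\Upsilon(\widehat G)\le\tfrac14c_0ur_n+1.$$

Thus $L(G,\widehat G)\lesssim\ell(\widehat G)\lesssim ur_n$. Rescaling $u$ and enlarging $C$ proves (a).

**Known scales.** Replace $\psi_{G,G'}(x_i)$ by $\phi_{\sigma_i}(x_i)$, and take $\lambda(t)=t$. This function of the observed pair $(x_i,\sigma_i)$ is bounded, constructible and antisymmetric in $(G,G')$. By Proposition 2, its mean is at most $-cD_{\sigma_i}$ and its square is $\lesssim D_{\sigma_i}$. With (11), this gives (5) with $r_n$ replaced by $1$. The preceding argument then proves (c). ∎

### A.5 Proof of Theorem 1(b)

The next lemma applies to the losses of both theorems.

**Lemma 2.** *Let two parameter values give densities $p_\sigma,p'_\sigma$ at scale $\sigma$. Let $w$ be a probability on finitely many scales, and put $p=\sum w_\sigma p_\sigma$ and $p'=\sum w_\sigma p'_\sigma$. Let $\mathcal S$ be a subset of these scales. If*

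$$h^2(p,p')\le\frac1{4n},\qquad\sum_{\sigma\in\mathcal S}\frac1{nw_\sigma}\le\frac1{32},$$

*then the minimax risk is at least $\frac n{64}\sum_{\sigma\in\mathcal S}w_\sigma h^2(p_\sigma,p'_\sigma)$.*

*Proof.* Draw the scales independently from $w$. The two laws of the data are at total variation distance at most $(nh^2(p,p'))^{1/2}\le1/2$.

Let $\bar L$ be the loss that gives weight $nw_\sigma$ to each $\sigma\in\mathcal S$. Let $\bar L_0$ be its value between the two parameters. As $\sqrt{\bar L}$ is a pseudometric, under one of the two parameters any estimator has $\bar L$-loss at least $\bar L_0/4$ with probability at least $1/4$.

By Chebyshev's inequality, with probability at least $7/8$ every $\sigma\in\mathcal S$ is drawn at least $nw_\sigma/2$ times. Hence the actual loss is at least $\bar L_0/8$ with probability at least $1/8$. The worst deterministic scales give at least this average risk. ∎

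*Case $m>2J$.* Use the single scale $1$, with $G=\delta_0$ and $G'=\delta_{e_1/\sqrt n}$. Then $h^2=2(1-e^{-1/(8n)})$, and Lemma 2 gives $R_n\gtrsim1$.

For the other cases, fix distinct $G,G'\in\mathcal G$ on the segment $[-e_1,e_1]$ with equal moments up to order $J-1$. Such a pair exists. Indeed, the mixtures with ordered distinct atoms on the segment contain a family parametrized injectively by an open subset of $\mathbb R^J$, and no continuous map from such a set to $\mathbb R^{J-1}$ is injective. For $\sigma\ge1$, Taylor's formula gives the first of the bounds

$$|p_\sigma-p'_\sigma|\lesssim\sigma^{-m-J}e^{-|x|^2/(3\sigma^2)},\qquad p_\sigma\gtrsim\sigma^{-m}e^{-3|x|^2/(5\sigma^2)}.\tag{13}$$

The second holds because the atoms lie in the unit ball. Below, $C_1$ is a sufficiently large constant.

*Case $m<2J$.* Let $\bar\sigma=(C_1n)^{1/(2J)}$. Put mass $w_1=\bar\sigma^{-J-m/2}$ at scale $1$ and the rest at $\bar\sigma$. Using $p\ge p_{\bar\sigma}/2$ and (13),

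$$h^2(p,p')\le\int\frac{(p-p')^2}{p}\lesssim w_1^2\bar\sigma^m+\bar\sigma^{-2J}=\frac2{C_1n}.$$

Moreover, $nw_1\asymp r_n\to\infty$ and $H_1(G,G')$ is a positive constant. Lemma 2 with $\mathcal S=\{1\}$ gives $R_n\gtrsim r_n$.

*Case $m=2J$.* Let $N$ be the least positive integer with $N2^{-mN}\le1/(C_1n)$. Then $N\asymp\log n$ and $nN2^{-mN}\asymp1$. Use the scales $s_l=2^{N-l}$, $0\le l\le N$, with probabilities $w_l$ proportional to $(l+1)2^{-ml}$.

We have $w_ls_l^{-m}\asymp(l+1)2^{-mN}$. Summing the lower bound in (13) over the scales $s_0,\dots,s_l$ gives

$$p\gtrsim(l+1)^22^{-mN}e^{-3|x|^2/(5s_l^2)}.$$

Consequently,

$$\frac{w_l|p_{s_l}-p'_{s_l}|}{\sqrt p}\lesssim2^{-mN/2}s_l^{-m/2}e^{-|x|^2/(30s_l^2)}.$$

The $L^2$ inner product of the right-hand sides for $l$ and $l'$ is $\lesssim2^{-mN}2^{-m|l-l'|/2}$. Hence $h^2(p,p')\lesssim N2^{-mN}\le1/(C_1n)$.

Take $\mathcal S=\{s_l:l\le N/2\}$. Then $\sum_{l\le N/2}1/(nw_l)\lesssim N^22^{-mN/2}\to0$. By (2), $H_{s_l}\gtrsim s_l^{-2J}$. Lemma 2 now gives

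$$R_n\gtrsim n\sum_{l\le N/2}(l+1)2^{-mN}\asymp nN^22^{-mN}\asymp\log n.\qquad∎$$

### A.6 Proof of Corollary 1

Assume $d>0$. For one of the two orderings of $(G,\widehat G)$ we have $d^+=d$, so $Q_d=1$. By (7) and (2),

$$H_\sigma(G,\widehat G)\gtrsim\min(1,d/\sigma)^{2J}.$$

Now let $\sigma<d_0$ and take $G'=\widehat G$ in (6). The blocks are single atoms. If $Q_\sigma<\pi_*^2$, then $M_0<\pi_*^2$. Each of the $K$ atoms of $G$ then has an atom of $\widehat G$ attached to it, and hence exactly one. It follows that $M_1\ge\pi_*^2d^2$. In either case, $Q_\sigma\ge\pi_*^2\min(1,d/\sigma)^2$.

Sum these bounds over the observations, and apply (7) and Theorem 1(a). ∎

### A.7 Proof of Theorem 2

Let $Y$ be uniform on a symmetric set of $K$ real points, with $EY^2=1$. For small $\varepsilon>0$, consider

$$G=\mathrm{law}(\varepsilon Ye_1),\quad\Sigma=I+\varepsilon^2e_2e_2^T,\qquad G'=\mathrm{law}(\varepsilon Ye_2),\quad\Sigma'=I+\varepsilon^2e_1e_1^T.$$

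The matrices have the same trace, so their common normalizing factor can be absorbed in the scales. Let $\tau=1\pm\varepsilon$, each with probability $1/2$.

Given $\tau$, the second moments of the first coordinate are $\tau+\varepsilon^2$ and $\tau(1+\varepsilon^2)$. They differ by $\varepsilon^3$. The fourth moments are bounded, so the Cauchy–Schwarz inequality gives $h^2\gtrsim\varepsilon^6$ at each of the two scales.

After averaging over $\tau$, the first model has characteristic function

$$E[e^{\mathrm i\varepsilon\xi_1Y}]\,e^{-\xi^T\Sigma\xi/2}\cosh\Big(\frac{\varepsilon\,\xi^T\Sigma\xi}2\Big)=e^{-|\xi|^2/2}\Big(1-\frac{\varepsilon^2}2(\xi_1^2+\xi_2^2)+\frac{\varepsilon^2}8|\xi|^4+O(\varepsilon^4)\Big).$$

The second model is obtained by exchanging $\xi_1$ and $\xi_2$. Thus the averaged densities $p,p'$ have the same derivatives in $\varepsilon$ at $0$ up to order three.

Both densities are finite mixtures of Gaussians whose means and covariances are polynomial in $\varepsilon$ and tend to $0$ and $I$. For small $\varepsilon$, their fourth derivatives in $\varepsilon$ are $\lesssim e^{-|x|^2/3}$ in modulus, and $p\gtrsim e^{-3|x|^2/5}$. Taylor's formula gives

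$$h^2(p,p')\le\int(p-p')^2/p\lesssim\varepsilon^8.$$

Take $\varepsilon=cn^{-1/8}$ with $c$ small, and apply Lemma 2 with both scales in $\mathcal S$. The minimax risk is $\gtrsim n\varepsilon^6\asymp n^{1/4}$. ∎

## References

Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

C. Butucea and P. Vandekerkhove. Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, 41, 2014.

F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi. Learning entangled single-sample Gaussians. *SODA*, 2014.

R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156, 2011.

S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024. arXiv:2312.02417.

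N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 2023. arXiv:2002.05818.

Y. Han, A. Shetty and J. Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499, 2026.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

D. R. Hunter, S. Wang and T. P. Hettmansperger. Inference for mixtures of symmetric distributions. *Annals of Statistics*, 35, 2007.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45, 1992.

Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*, 2020.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

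V. Roizman, M. Jonckheere and F. Pascal. A flexible EM-like clustering algorithm for noisy data. arXiv:1907.01660, 2019.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 1994.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020. arXiv:1807.07237.
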